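# Experience Replay Can Match the Best Reuse Rule in Hindsight

Claude

*Autonomous unpublished manuscript*

**Abstract.** A good replay rule must balance variance against bias. The bias is hard to control, because the policies that determine a sample's weight were themselves computed from that sample. We construct a replay estimator that overcomes this dependence for every optimizer. Its benchmark is an oracle that knows the environment, chooses the sample weights of least worst-case mean squared error at each iteration, and is charged nothing for dependence. With $d$ finite-precision parameters, our estimator's average error is at most $\tilde O(\sqrt d)$ times the oracle's root mean squared error. No overlap between policies is assumed, and an error bound that includes the bias can be computed from the buffer. The factor $\sqrt d$ is necessary, and no estimator satisfies the corresponding inequality for average squared error. The resulting policy gradient method runs only its own iterates and finds an $\varepsilon$-stationary policy from $\tilde O(d\,C_\varepsilon/\varepsilon^2)$ transitions. Here $C_\varepsilon\le1/\varepsilon$ is a coverage coefficient that the method need not know.

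## 1 Introduction

Experience replay lowers the simulation cost of policy optimization by reweighting old samples. Zheng et al. (2026) decide which samples to replay through a test on the gradient variance. They stress that variance is only part of the error and that replay bias is hard to measure. They leave open the design of replay rules driven by mean squared error (MSE). Their convergence bound is at best of the on-policy order $\varepsilon^{-4}$, and it worsens as the buffer grows.

When the behavior policies are fixed in advance, good weights are known: each sample is compared with the mixture of all behavior policies. During optimization, that mixture contains policies computed from the sample being weighted. Martingale arguments then fail, and there are far too many possible mixtures for a union bound. This raises the following question. *Can a rule computed from the buffer compete with the best reuse rule for the policies actually visited, although those policies were chosen by looking at the buffer?*

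We make three contributions. First, we answer the question affirmatively with *capped mixture replay* (CMR). Its oracle inequality holds along the realized policy sequence of an arbitrary optimizer and comes with an observable error certificate. Second, we obtain one policy gradient algorithm that adapts to unknown overlap. It attains $\tilde O(d\varepsilon^{-2})$ for coverable policy classes, even when pairwise importance weights have unbounded variance. Third, we identify the limits of such guarantees. Ordinary mixture weights can be inconsistent, the dimension factor is unavoidable, and matching the oracle in cumulative *squared* error is impossible.

Sections 2 and 3 give the background and the model. Section 4 defines the oracle and the estimator, and Section 5 bounds the effect of dependence. Section 6 contains the selection rule and the main theorem. Section 7 treats convergence, and Section 8 gives lower bounds. Proofs are in the appendices.

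## 2 Related Works

Mixture weights, also called the balance heuristic, are due to Veach and Guibas (1995). They were used for simulation reuse by Feng and Staum (2017) and for policy search by Papini et al. (2019). For non-adaptive bandit data, Ma et al. (2022) relate minimax evaluation error to a bias–variance trade-off of the kind that defines our oracle.

Adaptive data are less well understood. Eckman and Feng (2018) exhibit the bias that optimization induces in likelihood ratio estimators. Cornuet et al. (2012) use mixture weights with adaptive proposals, and Marin et al. (2019) prove consistency for a modified scheme. Lin et al. (2024) analyze trajectory reuse asymptotically. We know of no finite-sample oracle inequality for mixture weights under arbitrary adaptation.

The closest work is Montenegro et al. (2026). Using a covering argument, they obtain $\tilde O(\varepsilon^{-2})$ trajectories in fixed dimension when importance weights have uniformly bounded variance. They call the dependence of mixture weights on later policies *cross-time bias*, describe its control as a significant challenge, and avoid it by using deterministic coefficients. Without an overlap assumption, the best dimension-free rate known to us is $O(\varepsilon^{-3})$ (Paczolay et al., 2026).

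We borrow per-decision weighting from Precup et al. (2000), weight truncation from Ionides (2008), the coverability potential from Xie et al. (2023), and the normalized-step inequality from Cutkosky and Mehta (2020). Our main proof draws on Maurey's random sparsification (Pisier, 1981) and on PAC-Bayesian mixtures (McAllester, 1999). Its new ingredient is an exact representation of the replay weights by a sparse Poisson sample of the iterations.

## 3 Problem Description

**Notation:** $\|\cdot\|$ is the Euclidean norm and $[n]=\{1,\dots,n\}$. The notation $\tilde O$ hides logarithmic factors and constants that depend on the discount factor.

### 3.1 Markov Decision Process

Consider a Markov decision process (MDP) with unknown transitions, discount factor $\gamma\in(0,1)$, and policies $\pi_\theta$, $\theta\in\mathbb R^d$. Episodes can be restarted from the initial distribution. The objective is
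$$J(\theta)=(1-\gamma)\,\mathbb E_\theta\sum_{h\ge1}\gamma^{h-1}r_h .$$

**A.1** Rewards satisfy $|r_h|\le1$. The support of $\pi_\theta(\cdot|s)$ does not depend on $\theta$. The score $\nabla\log\pi_\theta(a|s)$ has norm at most $1$ and is $1$-Lipschitz in $\theta$.

Other constants reduce to these by rescaling.

We reuse each reward separately. For step $h$, the reuse unit is the prefix $x=(s_1,a_1,\dots,s_h,a_h,r_h)$. Put
$$p^h_\theta(x)=\prod_{j\le h}\pi_\theta(a_j|s_j),\qquad g^h_\theta(x)=\frac{r_h}{h}\sum_{j\le h}\nabla\log\pi_\theta(a_j|s_j).$$
Then $p_\theta^h$ is the density of the prefix with respect to an unknown measure that contains the transitions and does not depend on $\theta$. Let $\mu^h(\theta)=\int p^h_\theta g^h_\theta$ and $c_h=(1-\gamma)\gamma^{h-1}h$.

**Lemma 1.** *Under A.1, $\nabla J=\sum_hc_h\mu^h$ and $\int|p^h_\theta-p^h_{\theta'}|\le h\|\theta-\theta'\|$. Moreover, $\nabla J$ is $L$-Lipschitz with $L=2/(1-\gamma)^2$.*

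### 3.2 Generic Replay Model

Our estimation results use only the following structure.

**A.2** The set $\Theta$ is finite. For each $\theta\in\Theta$, $p_\theta$ is a probability density with respect to a common $\sigma$-finite measure, and $g_\theta$ takes values in the unit ball of $\mathbb R^d$. There is a filtration $(\mathcal F_k)$ such that, for $k\in[K]$, the parameter $\theta_k\in\Theta$ is $\mathcal F_{k-1}$-measurable. The sample $x_k$ is $\mathcal F_k$-measurable and has conditional density $p_{\theta_k}$ given $\mathcal F_{k-1}$.

Write $p_k=p_{\theta_k}$, $g_k=g_{\theta_k}$ and $S_k=\sum_{i\le k}p_i$. At iteration $k$ we estimate $\mu_k=\int p_kg_k$, using the values of the $p_i$ and of $g_k$ at the stored samples.

The parameters may depend arbitrarily on past data and on the environment. Batches correspond to repeating a parameter. If each of $d$ parameters is stored in $b$ bits, then $\ln|\Theta|\le bd$. The advantage-based integrand of Zheng et al. (2026), rescaled to the unit ball, is also an admissible $g_\theta$.

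Fix $K\ge2$ and $\delta\in(0,1)$, and set
$$\Lambda=2\lceil\log_2K\rceil+2,\qquad D=\ln|\Theta|+2d+\ln(3K^2/\delta).$$

## 4 Mixture Likelihood Ratio Based Gradient Estimation

### 4.1 The Best Reuse Rule in Hindsight

A *linear reuse rule* estimates $\mu_k$ by $\sum_{i\le k}w_i(x_i)g_k(x_i)$, for measurable functions $w_i$. Examples are on-policy averaging, mixture weights, and the clipped and unclipped estimators of Zheng et al. (2026) with any given reuse set. Define
$$R_k=\inf_w\Big\{\Big(\int\Big|p_k-\sum_{i\le k}w_ip_i\Big|\Big)^2+\sum_{i\le k}\int p_iw_i^2\Big\},\qquad \bar R=\frac1K\sum_{k\le K}R_k. \tag{1}$$

Suppose the realized policies were frozen and the samples redrawn independently. The expression in braces would then bound the MSE for every integrand in the unit ball. It is within a factor $2$ of the worst case: a sign function attains the first term, and independent random signs attain the second. Thus $R_k$ is the risk of an oracle that knows the environment, optimizes the bias–variance trade-off, and pays nothing for dependence.

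**Lemma 2.** *For every policy sequence:*

1. *$1/(k+1)\le R_k\le\int p_k^2/S_k\le1$.*
2. *$\sum_{k\le K}R_k\le2\ln(1+K)\int\max_{k\le K}p_k$.*
3. *If $\int p_k^2/p_i\le W$ for all $i\le k$, then $R_k\le W/k$.*

### 4.2 Failure of Ordinary Mixture Weights

The natural candidate is the regularized mixture weight $w_i=p_k/(S_k+\lambda p_k)$. A later policy can erase an old sample by placing a narrow spike of density on it.

**Proposition 3.** *For all large $K$, there is an instance of A.2 with $d=1$, $|\Theta|=K^6$ and $R_k\le2/k$ on which these weights have expected average error at least $1/10$. This holds for every choice of $\lambda\ge0$, even a data-dependent one.*

### 4.3 Capped Mixture Estimator

We therefore let each policy contribute at most one unit of coverage. Define
$$\psi(r)=\min(1,2r)\,\mathbf 1\{r\ge1/K\},\qquad a(r)=\psi(r)/r,\qquad a(0)=0.$$
With $r_{ik}=p_i/p_k$, the *coverage* of $x$ at iteration $k$ is
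$$N_k(x)=\sum_{i\le k}\psi(r_{ik}(x))\in[1,k].$$
Throughout, terms at which the target density vanishes are omitted. For a threshold $\lambda\ge1$, the CMR estimator is
$$\hat\mu_k^\lambda=\sum_{i\le k}a(r_{ik}(x_i))\,\frac{1-e^{-N_k(x_i)/\lambda}}{N_k(x_i)}\,g_k(x_i). \tag{2}$$
Since $p_i\,a(r_{ik})=p_k\,\psi(r_{ik})$, its mean under independent redrawing would be
$$\bar\mu_k^\lambda=\int p_k\,(1-e^{-N_k/\lambda})\,g_k .$$
Regions with coverage far above $\lambda$ are counted almost fully, and poorly covered regions are suppressed.

## 5 Variance–Bias Analysis under Adaptive Replay

Define the cumulative *coverage deficit*
$$B_k(\lambda)=\sum_{t\le k}\int p_t\min(1,\lambda/N_t).$$
The next result controls variance, truncation bias and cross-time bias together.

**Theorem 4 (Replay Error).** *Under A.2, fix $k\le K$ and $\lambda\ge1$. With probability at least $1-\delta/(3K^2)$,*
$$\sum_{t\le k}\|\hat\mu_t^\lambda-\mu_t\|\le5B_k(\lambda)+2\Lambda^2Dk/\lambda .$$

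The proof, in Appendix B.1, starts from the identity
$$\frac{1-e^{-N/\lambda}}N=\int_0^{1/\lambda}e^{-sN}\,ds. \tag{3}$$
The factor $e^{-sN_t(x)}$ is the probability that a Poisson sample of the first $t$ iterations, taken at rate $s$, fails to cover $x$. The weights are therefore exact averages of functions that each involve about $sk$ policies. We pay for describing those policies once over the whole run.

Capping can discard useful coverage at a single iteration. Cumulatively, it costs only logarithmic factors.

**Proposition 5 (Oracle Comparison).** *For every policy sequence and every $\lambda\ge1$,*
$$B_K(\lambda)\le4\Lambda^2K\big(\sqrt{\bar R}+2\lambda\bar R\big).$$

## 6 Certified Replay for Policy Optimization

### 6.1 Selection Rule

The function $N_t$ is determined before $x_t$ is drawn. Each new sample therefore gives a conditionally unbiased measurement of the current deficit. Put
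$$\hat B_k(\lambda)=\sum_{t\le k}\min\Big(1,\frac\lambda{N_t(x_t)}\Big),\qquad \Phi_k(\lambda)=\hat B_k(\lambda)+\frac{\Lambda^2Dk}\lambda .$$
Let $\mathcal L$ be the set of powers of two in $[1,K]$.

**Selection Rule.** Choose $\lambda_k\in\arg\min_{\lambda\in\mathcal L}\Phi_k(\lambda)$ and report $\hat\mu_k=\hat\mu_k^{\lambda_k}$. At the end of the run, report the certificate $\mathcal E=5\Lambda\,\Phi_K(\lambda_K)/K$.

**Theorem 6 (Oracle Inequality).** *Suppose A.2 holds and $K\ge2D$. With probability at least $1-\delta$,*
$$\frac1K\sum_{k\le K}\|\hat\mu_k-\mu_k\|\;\le\;\mathcal E\;\le\;140\,\Lambda^3\sqrt{D\bar R}.$$

Here $\bar R$ is the oracle risk of the policies actually visited. By Markov's inequality, on at least 90% of the iterations the squared error is at most $\tilde O(D)$ times the oracle's average MSE. The theorem places no restriction on step size, policy age or likelihood ratios.

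### 6.2 The Algorithm

Given $\varepsilon,\delta\in(0,1)$, let $H$ be the least integer with $\sum_{h>H}c_h\le\varepsilon/16$.

**Algorithm 1 (PG-CMR).** For $K=2,4,8,\dots$, carry out the following run.

1. **Initialization.** Empty the buffer, and set $\theta_1=0$ and $\rho=16/(\varepsilon K)$. Define $D$ using $|\Theta|=(4dK+1)^d$ and confidence $\delta/(HK)$. Skip this run if $K<\max(2D,\,64L/\varepsilon^2)$.
2. For $k=1,\dots,K$:
   - **Execution.** Run $\pi_{\theta_k}$ for one episode of length $H$ and store it.
   - **Selection.** For each $h\le H$, compute $\hat\mu^h_k$ from the stored prefixes of length $h$ by the Selection Rule. Set $\hat G_k=\sum_{h\le H}c_h\hat\mu_k^h$.
   - **Update.** Obtain $v_k$ by rounding each coordinate of $\hat G_k/\|\hat G_k\|$ toward zero to a multiple of $1/(2d)$, with $v_k=0$ if $\hat G_k=0$. Set $\theta_{k+1}=\theta_k+\rho v_k$.
3. **Certification.** If the certificates satisfy $\sum_{h\le H}c_h\mathcal E^h\le\varepsilon/16$, stop and return one of $\theta_1,\dots,\theta_K$ uniformly at random.

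The algorithm evaluates only policies it has visited, and its running time is polynomial in $K$, $H$ and $d$.

## 7 Finite-Time Convergence Analysis of PG-CMR

Define two measures of overlap, either of which may be infinite:
$$\Gamma_h=\sup_{T\subset\mathbb R^d\text{ finite}}\int\max_{\theta\in T}p_\theta^h,\qquad W_h=\sup_{\theta,\theta'}\int\frac{(p^h_\theta)^2}{p^h_{\theta'}}.$$
The first is the coverability of the prefix distributions. Set
$$C_\varepsilon=\max\Big\{1,\ \sup_h\gamma^{2h}\min(\Gamma_h,W_h,1/\varepsilon)\Big\}.$$

**Theorem 7 (Convergence of PG-CMR).** *Under A.1, with probability at least $1-\delta$, Algorithm 1 stops after $\tilde O(d\,C_\varepsilon/\varepsilon^2)$ transitions, and its final run satisfies $K^{-1}\sum_k\|\nabla J(\theta_k)\|\le\varepsilon$.*

**Corollary 8.** *Without knowing which condition holds, Algorithm 1 attains each of the following bounds. Here $\beta=\ln U/\ln(1/\gamma)$.*

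| Condition | Transitions |
|---|---|
| None beyond A.1 | $\tilde O(d\,\varepsilon^{-3})$ |
| $W_h\le W$ for all $h$ | $\tilde O(dW\varepsilon^{-2})$ |
| $\Gamma_h\le\Gamma$ for all $h$ | $\tilde O(d\Gamma\varepsilon^{-2})$ |
| $\pi_\theta\le Ub$ for all $\theta$ and some unknown policy $b$ | $\tilde O\big(d\,\varepsilon^{-(3-2/\max(\beta,2))}\big)$ |

The second row recovers the rate of Montenegro et al. (2026). The third applies when their assumption fails. For example, a single decision among $A$ actions has $\Gamma\le A$ for every policy class, while $W$ can be infinite. The last row covers every MDP with $A$ actions, by taking $U=A$, and its exponent is below $3$. The dimension-free $\varepsilon^{-3}$ bound remains better when $dC_\varepsilon\gg1/\varepsilon$.

## 8 Lower Bounds

Theorem 6 loses a factor $\sqrt D$ and averages the error before squaring it. Both features are necessary. Below, an estimator is any function of the policies and samples observed so far, and expectations include a random choice of instance.

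**Theorem 9.** *There are absolute constants $c,C>0$ such that the following hold.*

*(a) If $2\ln(2K)\le d\le K$, there is a one-decision policy gradient problem satisfying A.1 and A.2, with $|\Theta|\le2^d$ and $R_k\le1/k$, on which every estimator has*
$$\mathbb E\,\frac1K\sum_k\|\hat\mu_k-\mu_k\|\ge c\sqrt{d/K}.$$

*(b) For infinitely many $K$, there is an instance of A.2 with $d=1$, $|\Theta|\le K$ and $\mathbb E\sum_kR_k\le C\ln K$ on which every estimator has*
$$\mathbb E\sum_k|\hat\mu_k-\mu_k|^2\ge cK^{1/15}.$$

In (a), the policy sequence depends only on the data. In (b), it also depends on the environment, as A.2 permits.

## 9 Conclusion

Replay can compete with the MSE-optimal reuse rule for the realized policy sequence, and it can certify its own average error. In that criterion, the price of dependence is $\sqrt d$ up to logarithms. Our results concern rates, and the constants have not been tuned for practice. The method requires restarts and stores past policies, and its benchmark is worst-case over bounded integrands. Removing these restrictions remains open.

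## Appendix A Proofs of Preliminary Lemmas

**Proof of Lemma 1.** We have $\nabla p^h_\theta=p^h_\theta\sum_{j\le h}\nabla\log\pi_\theta(a_j|s_j)$, so $\|\nabla p_\theta^h\|\le hp_\theta^h$. Hence $p^h_{\theta'}\le e^{h\|\theta'-\theta\|}p^h_\theta$, which justifies differentiation under the integral and gives the gradient formula. Integrating $\|\nabla p_\theta^h\|\le hp_\theta^h$ along a segment gives the $L^1$ bound. Since $g^h_\theta$ is bounded by $1$ and $1$-Lipschitz in $\theta$, the map $\mu^h$ is $(h+1)$-Lipschitz. Finally, $\sum_hc_h(h+1)=2/(1-\gamma)^2$. ∎

**Proof of Lemma 2.** Write the expression in (1) as $b^2+v$. If $b\le1$, Cauchy–Schwarz gives $(1-b)^2\le(\sum_i\int w_ip_i)^2\le kv$. Hence $b^2+v\ge1/(k+1)$ in all cases. The choice $w_i=p_k/S_k$ gives the upper bounds in part 1, and $w_i=p_k/(kp_i)$ gives part 3.

For part 2, put $\bar p=\max_kp_k$. Since $p_k\le\min(\bar p,S_k)$, we have pointwise
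$$\sum_k\frac{p_k^2}{S_k}\le2\bar p\sum_k\frac{p_k}{S_k+\bar p}\le2\bar p\ln\frac{S_K+\bar p}{\bar p}\le2\bar p\ln(1+K).$$
Integrate and apply part 1. ∎

## Appendix B Proofs of Main Theorems

### B.1 Proof of Theorem 4

We use the following facts:
$$\psi(r)=1\ \text{ for } r\ge\tfrac12,\qquad 0\le a(r)\le\min(2,1/r),\qquad a(r)=0\ \text{ for } r<1/K. \tag{4}$$
If $\lambda>k$, then $B_k(\lambda)=k$ and $\|\hat\mu_t^\lambda\|\le2t/\lambda\le2$, so the claim is immediate. Assume $\lambda\le k$.

**Step 1: Reduction to scalars.** Fix a $1/2$-net $\mathcal V$ of the unit sphere with $|\mathcal V|\le5^d$. For each $t\le k$, choose a data-dependent $e_t\in\mathcal V$ such that
$$\|\hat\mu^\lambda_t-\bar\mu^\lambda_t\|\le2\langle e_t,\hat\mu^\lambda_t-\bar\mu^\lambda_t\rangle .$$
Put $f_t=\langle e_t,g_t\rangle$ and define
$$Y(s)=\sum_{t\le k}\Big[\sum_{i\le t}\big(a(r_{it})e^{-sN_t}f_t\big)(x_i)-\int p_tN_te^{-sN_t}f_t\Big],\qquad V(s)=\sum_{t\le k}\int p_tN_te^{-sN_t}.$$
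By (3) and the inequality $e^{-N/\lambda}\le\min(1,\lambda/N)$,
$$\sum_{t\le k}\|\hat\mu_t^\lambda-\mu_t\|\le B_k(\lambda)+2\int_0^{1/\lambda}Y(s)\,ds. \tag{5}$$

**Step 2: Bounded test functions.** A *configuration* $\omega$ is a finite collection of points $z=(t_z,u_z)\in[k]\times(0,1]$, each with a label $(\vartheta_z,\epsilon_z)\in\Theta\times\mathcal V$. Call $z$ *free at $x$* if $p_{\vartheta_z}(x)>0$ and no other point $z'$ satisfies
$$t_{z'}\le t_z\quad\text{and}\quad u_{z'}\le\psi\big(p_{\vartheta_{z'}}(x)/p_{\vartheta_z}(x)\big). \tag{6}$$
For $i\le k$, define
$$\varphi_i^\omega(x)=\sum_{z\text{ free at }x,\ t_z\ge i}a\Big(\frac{p_i(x)}{p_{\vartheta_z}(x)}\Big)\,\langle\epsilon_z,g_{\vartheta_z}(x)\rangle .$$

We claim that $|\varphi_i^\omega|\le\Lambda$ for every configuration. We may assume $p_i(x)>0$. Group the points by the integer $j$ for which $p_i(x)/p_{\vartheta_z}(x)\in[2^j,2^{j+1})$.

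Two points in one group have densities within a factor $2$. By (4) and (6), they cannot both be free. At most $\lceil\log_2K\rceil$ groups with $j<0$ contribute, each at most $2$. A group with $j\ge0$ contributes at most $2^{-j}$. Summing proves the claim.

**Step 3: An exponential moment.** For deterministic $\omega$, the function $\varphi_i^\omega$ depends on the data only through $\theta_i$, so it is $\mathcal F_{i-1}$-measurable. Fix $0<\eta\le1/\Lambda$ and put
$$G(\omega)=\eta\sum_{i\le k}\Big[\varphi_i^\omega(x_i)-\int p_i\varphi_i^\omega\Big]-\eta^2\Lambda\sum_{i\le k}\int p_i|\varphi_i^\omega| .$$
We have $e^y\le1+y+y^2$ for $|y|\le1$, and $(\varphi_i^\omega)^2\le\Lambda|\varphi_i^\omega|$. Successive conditioning therefore gives $\mathbb E\,e^{G(\omega)}\le1$.

Let $\Pi$ be a Poisson process on $[k]\times(0,1]$ whose intensity is $s$ times the product of counting and Lebesgue measure. Form $\omega$ by giving its points independent uniform labels. Take all of this independent of the data, and define
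$$Z(s)=\ln\mathbb E_\omega e^{G(\omega)},$$
where $\mathbb E_\omega$ averages over the configuration only. By Tonelli's theorem, $\mathbb E\,e^{Z(s)}\le1$.

**Step 4: Recovering the replay weights.** Now fix the data. Let $\omega^*$ be $\Pi$ with every point at time $t$ labelled $(\theta_t,e_t)$. Put $D_0=\ln|\Theta|+2d$. Given $\Pi$, the uniform labels coincide with these labels with probability at least $e^{-D_0|\Pi|}$. Since $\mathbb E|\Pi|=sk$, Jensen's inequality yields
$$Z(s)\ge\ln\mathbb E_\Pi\,e^{G(\omega^*)-D_0|\Pi|}\ge\mathbb E_\Pi G(\omega^*)-skD_0. \tag{7}$$

We evaluate the expectation with the Mecke formula (Last and Penrose, 2017, Theorem 4.1). For a Poisson process with finite intensity measure $m$ and bounded measurable $F$, it states that
$$\mathbb E\sum_{z\in\Pi}F(z,\Pi\setminus\{z\})=\int\mathbb E\,F(z,\Pi)\,m(dz).$$
For a point of $\omega^*$ at time $t$, the set of locations satisfying (6) has intensity $s\sum_{j\le t}\psi(r_{jt}(x))=sN_t(x)$. It contains no other point with probability $e^{-sN_t(x)}$. Therefore
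$$\mathbb E_\Pi\varphi_i^{\omega^*}=s\sum_{t=i}^ka(r_{it})e^{-sN_t}f_t,\qquad \mathbb E_\Pi|\varphi_i^{\omega^*}|\le s\sum_{t=i}^ka(r_{it})e^{-sN_t}.$$
Since $\sum_{i\le t}p_i\,a(r_{it})=p_tN_t$, it follows that $\mathbb E_\Pi G(\omega^*)\ge\eta sY(s)-\eta^2\Lambda sV(s)$. Together with (7), this gives the pathwise inequality
$$Y(s)\le\eta\Lambda V(s)+\frac{kD_0}\eta+\frac{Z(s)}{s\eta}. \tag{8}$$

**Step 5: Integration.** On $[0,k^{-2}]$ we use $|Y(s)|\le3k^2$, so this interval contributes at most $3$. On $I=[k^{-2},1/\lambda]$ we apply (8) with the deterministic choice
$$\eta(s)=\lambda\max(s,1/k)/\Lambda\le1/\Lambda .$$

For $1\le N\le k$, each of the integrals $\int_0^{1/\lambda}\lambda sNe^{-sN}ds$ and $\int_0^{1/\lambda}(\lambda/k)Ne^{-sN}ds$ is at most $\min(1,\lambda/N)$. Hence
$$\int_I\eta\Lambda V\,ds\le2B_k(\lambda).$$
Splitting at $s=1/k$ also gives
$$\int_I\frac{k\,ds}{\eta}\le\frac{\Lambda k(1+\ln k)}\lambda,\qquad Q:=\int_I\frac{ds}{s\eta}\le\frac{\Lambda k(1+\ln k)}\lambda .$$
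If $Q>0$, Jensen's inequality for the probability measure $ds/(Qs\eta)$ shows that
$$\mathbb E\exp\Big(\frac1Q\int_I\frac{Z(s)}{s\eta}\,ds\Big)\le1 .$$
By Markov's inequality, $\int_IZ(s)/(s\eta)\,ds\le Q\ln(3K^2/\delta)$ with probability at least $1-\delta/(3K^2)$. This bound is trivial if $Q=0$.

On that event, using $1+\ln k\le\Lambda/2$,
$$\int_0^{1/\lambda}Y(s)\,ds\le3+2B_k(\lambda)+\frac{\Lambda^2Dk}{2\lambda}.$$
Insert this into (5) and use $6\le\Lambda^2Dk/\lambda$. ∎

### B.2 Proof of Proposition 5

**Step 1: The cost of capping.** Fix $x$, suppress it from the notation, and put $M=\sum_{t\le K}p_t\min(1,\lambda p_t/S_t)$. We show that
$$\sum_{t\le K}p_t\min(1,\lambda/N_t)\le2\Lambda^2M. \tag{9}$$
Only indices with $p_t>0$ matter. Call such an index *regular* if $\sum_{i\le t:\,p_i\le p_t}p_i\ge S_t/2$.

Ratios below $1/K$ sum to at most $1$, so
$$\sum_{i\le t:\,p_i\le p_t}p_i/p_t\le N_t+1\le2N_t .$$
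A regular index therefore has $N_t\ge S_t/(4p_t)$. The regular indices contribute at most $4M$ to (9).

Group the remaining indices by the power of two $P$ with $p_t\in[P,2P)$. Consider a group with $n\ge1$ members. Its $j$th member has coverage at least $j$, so the group contributes at most
$$2P\sum_{j\le n}\min(1,\lambda/j)\le2P\min(n,\lambda)(1+\ln K).$$
Let $t$ be its last member. Since $t$ is not regular and $S_t\ge nP$,
$$M\ge\sum_{i\le t:\,p_i>p_t}p_i\min(1,\lambda P/S_t)\ge\tfrac12\min(S_t,\lambda P)\ge\tfrac12P\min(n,\lambda).$$
Thus the group contributes at most $4M(1+\ln K)$, and $P\le2M$.

Groups with $P\le M/K$ contribute at most $2M$ in total. There are at most $\log_2K+2$ other groups. Since $6+4(1+\ln K)(\log_2K+2)\le2\Lambda^2$, inequality (9) follows.

**Step 2: Comparison with any rule.** Take any weights at iteration $t$, with risk $b^2+v$ in (1). The set where $\sum_iw_ip_i<p_t/2$ has $p_t$-mass at most $2b$. Outside it, Cauchy–Schwarz gives $\sum_ip_iw_i^2\ge p_t^2/(4S_t)$. Hence
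$$\int p_t\min(1,\lambda p_t/S_t)\le2b+4\lambda v .$$
Letting the risk approach $R_t$ bounds the left side by $2\sqrt{R_t}+4\lambda R_t$. Integrate (9) and use $\sum_t\sqrt{R_t}\le K\sqrt{\bar R}$. ∎

### B.3 Proof of Theorem 6

Each summand of $\hat B_k(\lambda)$ lies in $[0,1]$, and its conditional mean is the corresponding summand of $B_k(\lambda)$. For $y\in[0,1]$ we have $e^{-y}\le1-y/2$ and $e^y\le1+2y$. Consequently,
$$\mathbb E\,e^{B_k/2-\hat B_k}\le1,\qquad \mathbb E\,e^{\hat B_k-2B_k}\le1 .$$
By Markov's inequality, each of the bounds
$$B_k\le2\hat B_k+2Dk/\lambda,\qquad \hat B_k\le2B_k+Dk/\lambda \tag{10}$$
fails with probability at most $\delta/(3K^2)$ when $\lambda\le k$. When $\lambda>k$, both hold because $B_k=\hat B_k=k$.

Take a union bound over $k\le K$ and $\lambda\in\mathcal L$. With probability at least $1-\delta$, both (10) and Theorem 4 hold for all these pairs. On this event,
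$$\sum_{t\le k}\|\hat\mu_t^\lambda-\mu_t\|\le10\,\Phi_k(\lambda).$$

Consider a value $\lambda$ that is selected at least once, and let $k$ be the last time it is selected. The total error over the iterations that use it is at most
$$10\Phi_k(\lambda)\le10\Phi_k(\lambda_K)\le10\Phi_K(\lambda_K).$$
Here we used the Selection Rule and the monotonicity of $\Phi_k$ in $k$. Since $|\mathcal L|\le\Lambda/2$, the first inequality of the theorem follows.

For the second, (10) and Proposition 5 give, for every $\lambda\in\mathcal L$,
$$\Phi_K(\lambda)/K\le\Lambda^2\big(8\sqrt{\bar R}+16\lambda\bar R+2D/\lambda\big).$$
By Lemma 2, $1/(2K)\le\bar R\le1$. Since $K\ge2D$, the number $\lambda^*=\sqrt{D/\bar R}$ lies in $[1,K]$. Choose $\lambda\in\mathcal L\cap(\lambda^*/2,\lambda^*]$. The right side is then at most $28\Lambda^2\sqrt{D\bar R}$. Multiplying by $5\Lambda$ completes the proof. ∎

### B.4 Proofs of Theorem 7 and Corollary 8

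The iterates of a run lie in the fixed grid $\frac{\rho}{2d}\{-2dK,\dots,2dK\}^d$, so A.2 holds for each $h\le H$. The failure probabilities sum to at most $\delta$ over all steps $h$ and all runs. Assume that every application of Theorem 6 succeeds.

**Correctness.** Let $\Delta_k=\|\hat G_k-\nabla J(\theta_k)\|$. We have $\|v_k\|\le1$, and rounding changes the unit direction by at most $1/2$. Hence
$$\langle\nabla J(\theta_k),v_k\rangle\ge\tfrac12\|\nabla J(\theta_k)\|-2\Delta_k,$$
which also holds when $\hat G_k=0$. By smoothness,
$$J(\theta_{k+1})-J(\theta_k)\ge\rho\big(\tfrac12\|\nabla J(\theta_k)\|-2\Delta_k\big)-\tfrac12L\rho^2 .$$
Sum over $k$ and use $|J|\le1$, Lemma 1 and Theorem 6:
$$\frac1K\sum_k\|\nabla J(\theta_k)\|\le\frac4{\rho K}+L\rho+4\sum_{h\le H}c_h\mathcal E^h+4\sum_{h>H}c_h .$$
When the algorithm stops, each of the four terms is at most $\varepsilon/4$.

**Sample size.** The path of a run has length at most $16/\varepsilon$. By Lemma 1,
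$$\int\max_kp_k^h\le1+\sum_{k<K}\int(p^h_{k+1}-p^h_k)_+\le1+8h/\varepsilon\le9h/\varepsilon .$$
Lemma 2 then bounds the average oracle risk at step $h$:
$$\bar R^h\le\frac{2\ln(1+K)}K\min(\Gamma_h,W_h,9h/\varepsilon).$$
Since $c_h\le h\gamma^{h-1}$, Theorem 6 gives
$$\sum_{h\le H}c_h\mathcal E^h\le\frac{420\,\Lambda^3H^{5/2}}{\gamma}\sqrt{\frac{2DC_\varepsilon\ln(1+K)}K}.$$
Here $H=\tilde O(1)$ and $D=\tilde O(d)$. The stopping test is therefore passed by some $K=\tilde O(dC_\varepsilon/\varepsilon^2)$. All runs together use at most $2KH$ transitions. This proves Theorem 7.

The first three rows of Corollary 8 are immediate. For the last, $\pi_\theta\le Ub$ implies $\Gamma_h\le U^h=\gamma^{-\beta h}$. If $\beta\le2$, then $C_\varepsilon=1$. If $\beta>2$, then
$$\gamma^{2h}\min(U^h,1/\varepsilon)\le\gamma^{2h}(U^h)^{2/\beta}\varepsilon^{-(1-2/\beta)}=\varepsilon^{-(1-2/\beta)}. \qquad ∎$$

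## Appendix C Proofs of Negative Results

### C.1 Proof of Proposition 3

Let $n=K^6$ and $\xi=K^{-2}$. A sample is a pair $(j,y)$, where $j\in[n]$ and $y\in\{0,1\}$ is an independent fair bit. Take $g=y$, so every target mean is $1/2$.

Policy $\theta\in[n]$ chooses $j=\theta$ with probability $\xi$ and otherwise chooses $j$ uniformly. Set $\theta_1=1$ and $\theta_{k+1}=j_k$. The weights $w_i=1/k$ show that $R_k\le4\xi^2+1/k\le2/k$.

With probability at least $1-2/K$, the values $\theta_1,j_1,\dots,j_K$ are distinct. In that case, for $i\le k-2$ we have $p_k(x_i)\le1/n$ and $S_k(x_i)\ge\xi$. These samples have total weight at most $K^{-3}$. If also $y_{k-1}=y_k=0$, the error is at least $1/2-K^{-3}$.

For each $k\ge2$, both events occur with probability at least $1/4-2/K$. The expected average error is therefore at least $1/8-o(1)$. ∎

### C.2 Proof of Theorem 9(a)

Let $\mathcal C=\{\pm1\}^{d-1}$ and $\Delta=\sqrt{d/(16K)}\le1/4$. Draw independent uniform signs $\sigma_v$, $v\in\mathcal C$. The initial state $s\in\{\pm1\}^{\mathcal C}$ has independent coordinates with means $\sigma_v\Delta$. The action is $a\in\{\pm1\}$, and the reward is $a$.

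For $\theta=(\vartheta,y)\in\mathbb R\times\mathbb R^{d-1}$, let
$$\pi_\theta(a|s)=\frac12\Big(1+\kappa a\sin\vartheta\sum_{v\in\mathcal C}s_v\,\chi(\|y-v\|)\Big).$$
Here $\chi$ is a fixed smooth function with values in $[0,1]$, equal to $1$ near zero and to $0$ on $[1/2,\infty)$. The summands have disjoint supports, so A.1 holds for a small absolute constant $\kappa>0$.

Take $\Theta=\{0\}\times\mathcal C$. All these policies are uniform, so $R_k\le1/k$. The target at $(0,v)$ is $(\kappa\sigma_v\Delta,0,\dots,0)$.

At iteration $k$, choose $\theta_k=(0,v)$, where coordinate $v$ of the previous states has sum at most $1$ in absolute value. If there is no such $v$, choose a fixed one. Coordinates qualify independently. Bounding the central binomial term shows that each does so with probability at least
$$(1-\Delta^2)^{K/2}/K\ge e^{-d/16}/K\ge2^{-(d-1)}.$$
Hence some coordinate qualifies with probability at least $1/2$.

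On that event, the chosen coordinate has sum at most $2$ in absolute value after sample $k$. The choice of policies is a function of the data, so it carries no further information. The posterior odds of $\sigma_v$ are thus within a factor $((1+\Delta)/(1-\Delta))^2<3$ of even. Every estimator has conditional expected error at least $\kappa\Delta/2$, and hence expected error at least $\kappa\Delta/4$. ∎

### C.3 Proof of Theorem 9(b)

Let $m$ be a large perfect square. Put $n=m^2$, $\alpha=1/(4\sqrt m)$ and $\xi=m^{-4}$.

**One block.** Draw a uniform sign $\sigma$. Each cell $j\in[n]$ is independently *special* with probability $\alpha$. Its value $y_j$ is $\sigma$ if it is special and an independent uniform sign otherwise. An extra cell $0$ has value zero. A sample is a cell together with its value, and $g$ is that value.

Let $q$ be uniform on $[n]$. For $j=0,\dots,n$, policy $q_j$ chooses cell $0$ with probability $1-\xi$. Otherwise, $q_0$ draws from $q$, and $q_j$ with $j\ge1$ chooses cell $j$. The block has three phases.

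1. Run $q_0$ for $m/\xi$ iterations. Let $T$ be the set of nonzero cells observed, and let $E$ be the set of special cells outside $T$.
2. For each $j\in[n]\setminus E$, run $q_j$ for $1/\xi$ iterations.
3. Run $q$ once.

Concatenate $m^{3/2}$ independent blocks that share only cell $0$. Pad with a policy $q_0$ to reach $K=3m^{15/2}$ iterations. The number of policies is at most $K$.

**Oracle risk.** Consider an iteration $k$ outside phase 3. At least half of the first $k$ iterations are outside phase 3. Weight their samples equally on cell $0$, and use weight zero elsewhere. This gives $R_k\le\xi^2+2/k$.

In phase 3, $S_k(j)\ge1$ for $j\in[n]\setminus E$ and $S_k(j)\ge m/n$ for $j\in E$. By Lemma 2, $\mathbb ER_k\le1/n+\alpha/m$. Summing over all iterations gives $\mathbb E\sum_kR_k=O(\ln K)$.

**Estimation error.** Fix a block. Reveal to the estimator the other blocks, the sets $T$ and $E$, and all values outside $E$.

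Given $T$, the information revealed about cells outside $T$ has a law that does not depend on $\sigma$. The values in $T$ are independent signs of mean $\sigma\alpha$. Each has Kullback–Leibler divergence at most $3\alpha^2$ between the two values of $\sigma$, and $\mathbb E|T|\le m$. The observed data carry no further information unless the phase 3 sample falls in $E$, which has probability at most $\alpha$.

By Pinsker's inequality, the total variation distance between the two hypotheses is at most
$$\alpha+\sqrt{3m\alpha^2/2}\le1/3$$
for large $m$. Thus the phase 3 estimate satisfies $\sigma\hat\mu_k\le0$ with probability at least $1/3$.

By Chebyshev's inequality, the target $n^{-1}\sum_jy_j$ is within $\alpha/2$ of $\sigma\alpha$ except with probability $64/m$. For large $m$, the error is therefore at least $\alpha/2$ with probability at least $1/4$. Summing over blocks gives
$$\mathbb E\sum_k|\hat\mu_k-\mu_k|^2\ge\frac{m^{3/2}\alpha^2}{16}=\frac{\sqrt m}{256}\ge cK^{1/15}. \qquad ∎$$
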